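# Sample Complexity Bounds for Nonconvex-Nonconcave Min-Max Learning: The Role of the Smaller Player's Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Stationary points of a smooth population risk can be learned from a number of examples that does not depend on the dimension. The same holds for min-max problems that are concave in the maximizing variable. We show that it fails for general smooth min-max problems, even if the learner knows the loss, reuses its data freely and has unlimited computation.

Suppose both players have dimension of order $d$ and the gradient variance is $\sigma^2$. Then learning an $\alpha$-approximate first-order equilibrium requires $\Omega(d\sigma^2/\alpha^2)$ examples, which is tight up to a factor $\log(1/\alpha)$. For players of different dimensions, we give an algorithm whose sample size does not depend on the larger one. At any fixed small accuracy, the sample complexity is therefore proportional to the smaller dimension. We also determine the optimal differentially private rate for empirical equilibria, up to a logarithm, when the dimensions are comparable.

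## 1 Introduction

Adversarial training, robust learning and generative adversarial networks all lead to an objective $F(x,y)=\mathbb E_z f(x,y;z)$ that one player minimizes and the other maximizes. If $F$ is neither convex in $x$ nor concave in $y$, a saddle point need not exist. A first-order equilibrium always exists on compact convex domains. It is the counterpart of a stationary point in minimization, and we ask how many examples are needed to learn one.

For minimization, one pass of stochastic gradient descent gives a dimension-free answer (Ghadimi and Lan 2013). Dimension-free guarantees are also known for convex-concave problems (Nemirovski et al. 2009) and nonconvex-concave problems (Lin, Jin, and Jordan 2020). Two tools are available without such structure. *Uniform convergence* applies to every algorithm, but it pays for the total number of parameters. *Algorithmic stability* avoids the dimension (Farnia and Ozdaglar 2021; Lei et al. 2021), but the algorithms it covers need not approach an equilibrium.

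Computational hardness (Daskalakis, Skoulakis, and Zampetakis 2021) does not decide whether the dimension is statistically necessary, since a learner may search its empirical objective exhaustively. To our knowledge, the best published lower bounds for arbitrary learners are of order $\sigma^2/\alpha^2$ and come from convex minimization (Foster et al. 2019; Arora et al. 2023).

In this paper, we determine the dependence on the dimension. Let $k$ be the smaller of the two players' dimensions and $d$ their sum. We prove that the sample complexity $n^*$ satisfies

$$
c\,\frac{\sigma^2}{\alpha^2}\,k\;\le\; n^*\;\le\; C\,\frac{\sigma^2}{\alpha^2}\,\min\Big\{d\log\frac2\alpha,\ \frac{k}{\alpha^4}\Big\}.
$$

The lower bound rests on a leakage calculation. We delete one edge from a permutation of $2^{\Omega(k)}$ vertices and let each example reveal a random subset of the remaining edges. A small sample misses many edges, so it does not identify the deleted one. We then build a zero-sum game, with dimension-free smoothness, in which every approximate equilibrium locates that edge up to a constant number of candidates.

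The upper bound in terms of $k$ moves a $k$-dimensional family of points downhill and estimates gradients only along that family.

The hard game also settles the private version of the problem. For comparable dimensions, the optimal empirical error under $(\varepsilon,\delta)$-differential privacy is $\widetilde\Theta(\min\{1,d/(n\varepsilon)\})$. The usual improvement from $d$ to $\sqrt d$ under approximate privacy does not occur.

## 2 Theoretical Framework

### 2.1 Preliminaries

Let $\mathcal X\subset\mathbb R^{d_x}$ and $\mathcal Y\subset\mathbb R^{d_y}$ be the closed Euclidean unit balls. Write $\theta=(x,y)\in\Theta=\mathcal X\times\mathcal Y$, and set

$$
k=\min\{d_x,d_y\},\qquad d=d_x+d_y .
$$

Vector norms are Euclidean, and higher derivatives are measured in operator norm. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Definition 1 (Admissible problems).** A differentiable function $F:\Theta\to\mathbb R$ is *regular* if $\|\nabla F\|\le1$ and $\nabla F$ is $1$-Lipschitz. Given a loss $f$, a distribution $\mathcal D$ is *$\sigma$-admissible* if $F=\mathbb E_{z\sim\mathcal D}f(\cdot\,;z)$ is regular and, for every $\theta$,

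$$
\mathbb E\nabla f(\theta;z)=\nabla F(\theta),\qquad \mathbb E\|\nabla f(\theta;z)-\nabla F(\theta)\|^2\le\sigma^2 .
$$

We measure accuracy by the usual first-order gap (see, e.g., Nouiehed et al. 2019):

$$
\operatorname{gap}_F(x,y)=\max_{x'\in\mathcal X}\langle\nabla_xF(x,y),x-x'\rangle+\max_{y'\in\mathcal Y}\langle\nabla_yF(x,y),y'-y\rangle .
$$

Brouwer's theorem, applied to a projected descent-ascent step, gives a point with zero gap. Since $\Theta$ has diameter less than $3$, the gap of a regular function is $4$-Lipschitz in $\theta$, and

$$
|\operatorname{gap}_F(\theta)-\operatorname{gap}_{F'}(\theta)|\le3\|\nabla F(\theta)-\nabla F'(\theta)\|. \tag{1}
$$

A *learner* is any randomized map from samples $S=(z_1,\dots,z_n)$ to $\Theta$. It may depend on $f$. The sample complexity $n^*$ is the least $n$ such that every loss has a learner achieving $\operatorname{gap}_F\le\alpha$ with probability at least $3/4$ under every $\sigma$-admissible distribution.

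### 2.2 Information Leakage Analysis

We start with a discrete problem on the vertices $\{0,\dots,N-1\}$. An edge $(i,i')$ has tail $i$ and head $i'$, and loops are allowed. A *partial permutation* is a set of edges with distinct tails and distinct heads. For a permutation $P$, define

$$
i_P=P^{-1}(0),\qquad E_P=\{(i,P(i)):i\ne i_P\}.
$$

We call $0$ the *source* and $i_P$ the *sink*.

Fix $\tau\in(0,1]$ and $\eta\in(0,1)$. For a partial permutation $E$, an example from $\mathcal D_E$ is the blank symbol $\bot$ with probability $1-\tau$. Otherwise it is a subset $Z\subseteq E$ obtained by dropping each edge independently with probability $\eta$.

Removing one edge $e$ from $E$ changes this distribution by a Rényi divergence of order two equal to

$$
D_2(\mathcal D_{E\setminus\{e\}}\,\|\,\mathcal D_E)=\log(1-\tau+\tau/\eta).
$$

This leave-one-out divergence adds over independent examples, as in Rényi differential privacy (Mironov 2017). The next lemma shows that the total must be about $\log N$ before the sink can be found.

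**Lemma 1 (Leakage of the Sink).** *Let $P$ be a uniformly random permutation and $S\sim\mathcal D_{E_P}^n$. Let $\mathcal L$ be a list of at most $r$ vertices computed from $S$ and independent randomness. Then*

$$
\Pr[i_P\in\mathcal L]\le\frac rN\Big(1-\tau+\frac\tau\eta\Big)^n\le\frac rN\,e^{n\tau/\eta}.
$$

**Proof.** Let $n'$ be the number of non-blank examples and $O$ the union of their edges. Every $E_P$ has $N-1$ edges, and no observed edge has head $0$. Hence all permutations containing $O$ give the sample the same likelihood, and all others give it likelihood zero.

Given $S$, the sink is therefore uniform over the $M=N-|O|$ vertices that are not tails in $O$. It follows that $\Pr[i_P\in\mathcal L]\le r\,\mathbb E[1/M]$.

Given $n'$, the variable $M-1$ is binomial with parameters $N-1$ and $\eta^{n'}$. Thus

$$
\mathbb E[1/M\mid n']=\frac{1-(1-\eta^{n'})^N}{N\eta^{n'}}\le\frac{\eta^{-n'}}N .
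$$

Finally, $\mathbb E\,\eta^{-n'}=(1-\tau+\tau/\eta)^n$. ∎

### 2.3 Encoding the Sink in a Vector Field

We next construct a vector field that is small only near the sink. Following edges by tubes is an idea of Hirsch, Papadimitriou, and Vavasis (1989), which Rubinstein (2016) adapted to the Euclidean norm using well-separated codewords. We need one further property: all but two coordinates of our field form a gradient.

**Tubes.** Fix a $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$, $\chi'>0$ on $(0,1)$, and $\chi(1/2)=1/2$.

For $m\ge1$, choose a maximal $1/2$-separated set $a_0=0,a_1,\dots,a_{N-1}$ in the unit ball of $\mathbb R^m$. Comparing volumes gives $N\ge2^m$. Write $\bar a_i=(a_i,a_i)\in\mathbb R^{2m}$. For an edge $e=(i,i')$, let

$$
\gamma_e(t)=\big(a_i+\chi(4t-2)(a_{i'}-a_i),\ \ a_i+\chi(4t-1)(a_{i'}-a_i)\big).
$$

This curve equals $\bar a_i$ for $t\le1/4$ and $\bar a_{i'}$ for $t\ge3/4$. Its first block is $a_i$ for $t\le1/2$, and its second block is $a_{i'}$ for $t\ge1/2$. The curves of a partial permutation are therefore $1/2$-separated at each time.

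Let $h\le1/10$ be a constant, to be chosen in Lemma 3, and put

$$
\varphi(w)=1-\chi(\|w\|^2/h^2),\qquad \omega(t)=\chi(4t+\tfrac12)-\chi(4t-\tfrac72).
$$

Identify $\mathbb R^2$ with $\mathbb C$ and write $\mathsf e(t)=\exp(2\pi\sqrt{-1}\,t)$. We call $t$ an *angle* of $\zeta\neq0$ if $\mathsf e(t)=\zeta/|\zeta|$. For a partial permutation $E$ and $w\in\mathbb R^{2m}$, define

$$
B(w,\zeta)=\sum_{e\in E}\ \sum_{\text{angles }t\text{ of }\zeta}\omega(t)\,\varphi(w-\gamma_e(t)).
$$

Two formulas together cover all $\zeta\ne0$:

$$
B=\sum_i\lambda_i(t)\varphi(w-\bar a_i)\quad(|t|<\tfrac14),\qquad
B=\sum_{e\in E}\varphi(w-\gamma_e(t))\quad(\tfrac18<t<\tfrac78). \tag{2}
$$

Here

$$
\lambda_i(t)=\omega(t)\mathbf 1[i\text{ is a tail in }E]+(1-\omega(t))\mathbf 1[i\text{ is a head in }E].
$$

In each formula the summands have disjoint supports.

**The source.** Define

$$
\kappa(\zeta)=\mathsf e\big(\chi(|\zeta|-2)\big)-1,\qquad \rho(\zeta)=\chi(|\zeta|-1)\,\chi(4-|\zeta|).
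$$

The function $\kappa$ vanishes unless $2<|\zeta|<3$, and $\rho=1$ on that annulus. For $b\in[0,1]$, we have $1+b\kappa(\zeta)=0$ exactly when $b=1/2$ and $|\zeta|=5/2$.

Let $\Omega$ be the open $1/2$-neighborhood of the real segment $[0,5/2]$. Every point of $\Omega$ with $|\zeta|\ge1$ has an angle $|t|\le1/12$. Using this angle, define on $\overline\Omega$

$$
V_0(\zeta)=\zeta\,\big(1+\omega(t)\kappa(\zeta)\big),
$$

with $V_0(\zeta)=\zeta$ for $|\zeta|\le2$.

The only zeros of $V_0$ are $0$ and $5/2$. The first has index $+1$. At the second, the radial derivative of $1+\omega\kappa$ is $-\pi\sqrt{-1}\,\chi'(1/2)$ and its derivative in $t$ is $-2\omega'(0)<0$. The Jacobian determinant is negative, so the index is $-1$.

Thus $V_0$ has winding number zero around the segment, and it has a smooth logarithm on $\Omega\setminus[0,5/2]$. Multiply this logarithm by a smooth cutoff that is zero near the segment and one near $\partial\Omega$, and exponentiate. The result has no zero and agrees with $V_0$ near $\partial\Omega$. We write it as $V_0+W$, where $W\in C_c^\infty(\Omega;\mathbb C)$.

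Choose $\rho_0\in C_c^\infty(\Omega;[0,1])$ equal to one on the support of $W$. The planar functions $W$ and $\rho_0$ do not depend on $m$, $h$ or $E$.

**The field.** Set

$$
U(w,\zeta)=\rho B+\rho_0\,\varphi(w),\qquad V(w,\zeta)=\zeta(1+\kappa B)+W\varphi(w),
$$

$$
G(w,\zeta)=\big(w-\nabla_wU,\ V\big)\in\mathbb R^{2m+2}.
$$

The products $\rho B$ and $\kappa B$ are taken to be zero near $\zeta=0$. Both $U$ and $V-\zeta$ vanish when $\|w\|\ge2$ or $|\zeta|\ge4$. Moreover, $V=\zeta$ whenever $|\zeta|\ge3$.

**Lemma 2 (Local Form).** *Every point has a neighborhood on which at most two edges contribute to $U$ and $V$, and*

$$
U=p(\zeta)\,\varphi(w-\gamma(\zeta)),\qquad V=\zeta+q(\zeta)\,\varphi(w-\gamma(\zeta)).
$$

*Here $p\ge0$ and $|q|\le C_0\min\{1,p\}$. The functions $p,q,\gamma$ and their derivatives up to order three are bounded. The constant $C_0\ge1$ and these bounds do not depend on $m$, $h$ or $E$.*

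**Proof.** Suppose first that $\zeta\in\Omega$ and $\|w\|<1/4$. Wherever $\rho$ or $\kappa$ is nonzero, the first formula in (2) applies, and only the term $i=0$ can contribute. Take

$$
\gamma=0,\qquad p=\rho\lambda_0+\rho_0,\qquad q=\zeta\kappa\lambda_0+W.
$$

Near any other point, the terms with $\rho_0$ and $W$ vanish. If $|\zeta|<1$, take $p=q=0$. Otherwise (2) gives $B=\lambda\,\varphi(w-\gamma)$ locally, with $\lambda\in[0,1]$, and we take $p=\rho\lambda$ and $q=\zeta\kappa\lambda$.

The bound on $q$ holds because $\rho=1$ on the support of $\kappa$ and $\rho_0=1$ on the support of $W$. Each summand in (2) involves at most two edges. ∎

In particular, the two coordinates of $V$ satisfy

$$
\|\nabla_wV_\ell\|\le C_0\|\nabla_wU\|,\qquad \ell=1,2. \tag{3}
$$

**Lemma 3 (Approximate Zeros Locate the Sink).** *There are absolute constants $h\le1/10$ and $c_1\in(0,1/4)$ with the following property. Let $E=E_P$ with $i_P\ne0$. If*

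$$
\|w-\nabla_wU\|\le c_1+\tfrac12\|\nabla_wU\|\quad\text{and}\quad|V|\le c_1, \tag{4}
$$

*then $\|w-\bar a_{i_P}\|\le h$. In particular, this holds whenever $\|G(w,\zeta)\|\le c_1$.*

**Proof.** We first fix the constants. By compactness, some $c_0\in(0,1/2]$ is a lower bound both for $|V_0+W|$ on $\Omega$ and for $|\zeta(1+\omega(t)\kappa)|$ on $\{\zeta\notin\Omega,\ |t|\le1/4\}$. Put $b_0=c_0/(2C_0)$.

Where $b_0\le\varphi\le1-b_0$, we have $\|\nabla\varphi\|\ge c/h$. Choose $h$ so that this exceeds $24C_0$. Then choose $c_1<c_0/2$ so that $\varphi(w)\ge1-b_0$ for $\|w\|\le c_1$.

Assume (4). We claim that $|\zeta|\ge1/2$. If $|\zeta|<1/2$, then $U=\rho_0\varphi(w)$, so $-\nabla_wU$ is a nonnegative multiple of $w$. The first inequality in (4) gives $\|w\|\le c_1$. Hence

$$
|V|\ge|V_0+W|-C_0b_0\ge c_0/2,
$$

which contradicts the second inequality.

Now suppose that $\|w-\bar a_{i_P}\|>h$. Use Lemma 2 and write $b=\varphi(w-\gamma)$, so that $V=\zeta+bq$. Since $|\zeta|\ge1/2$ and $|V|<1/4$, we must have $b>b_0$ and $|q|>1/4$.

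Thus $w$ lies in the support of a bump, and that bump is not the sink's term in (2). In $E_P$ we have $\lambda_0=\omega$ and $\lambda_i=1$ for $i\notin\{0,i_P\}$. So $\zeta+q$ takes one of three forms:

- $V_0+W$, for the source with $\zeta\in\Omega$;
- $\zeta(1+\omega\kappa)$, for the source with $\zeta\notin\Omega$;
- $\zeta(1+\kappa)$, which has modulus $|\zeta|$, in all other cases.

In each case $|\zeta+q|\ge c_0$. If $b\ge1-b_0$, this would give $|V|\ge c_0/2$. Therefore $b_0<b<1-b_0$, and

$$
\|\nabla_wU\|=p\,\|\nabla\varphi(w-\gamma)\|>\frac1{4C_0}\cdot24C_0=6 .
$$

But $\|w\|\le2$, so the first inequality in (4) implies $\|\nabla_wU\|\le2(2+c_1)<6$. This is a contradiction. ∎

From now on $h$ is fixed. By Lemma 2, the maps $U$, $V-\zeta$ and

$$
\Phi(u)=G(u)-u,\qquad u\in\mathbb R^{2m+2},
$$

are bounded by absolute constants, together with their first two derivatives.

### 2.4 Lower Bound for Zero-Sum Games

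Critical points of $\langle\xi,G(u)\rangle$ give zeros of $G$. However, restricting this function to balls, or cutting it off, can create equilibria unrelated to $G$. We avoid them by using two cutoff switches that are themselves controlled by $V$.

The switches are built on a device of Bernasconi and Castiglioni (2026). Many copies of a hard instance are given different quadratic weights, so that the weight of one copy cancels an unwanted derivative. In our construction, two switches and a constant number of copies suffice.

**Lemma 4 (The Hard Game).** *There are absolute constants $r\in\mathbb N$ and $c_2\in(0,1]$ such that the following holds whenever $1\le m\le k/r$. There are $N\ge2^m$ vertices, a regular function $F_E$ for each partial permutation $E$, and a fixed map $\theta\mapsto\mathcal L(\theta)$ to lists of at most $r$ vertices, with these properties.*

1. *If $\|\nabla F_{E_P}(\theta)\|\le c_2$, then $i_P\in\mathcal L(\theta)$.*
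2. *For each $\theta$ and $E$ there is a set $K(\theta,E)\subseteq E$ of at most $r$ edges such that $\nabla F_Z(\theta)=\nabla F_E(\theta)$ whenever $K(\theta,E)\subseteq Z\subseteq E$.*
3. *Every convex combination $F$ of the functions $F_E$ satisfies $\operatorname{gap}_F\ge\frac12\|\nabla F\|$ on $\Theta$.*

**Proof.** *Step 1: construction.* Let $J$ be a large integer, and put $\Lambda=J^{3/4}$ and $\mu=c_1/6$. The variables are $w\in\mathbb R^{2m}$ and

$$
\xi_{\ell j},\ u_{\ell j}\in\mathbb R^{2m+2},\qquad \ell\in\{1,2\},\quad -J\le j\le J.
$$

Write $\xi_\ell=(\xi_{\ell j})_j$ and $u_\ell=(u_{\ell j})_j$. Define

$$
\zeta_\ell=\|\xi_\ell\|^2-5,\qquad
s_\ell=\chi\Big(\frac12-\frac{V_\ell(w,\zeta)}{c_1}\Big),\qquad
H_\ell=\sum_j\langle\xi_{\ell j},\Phi(u_{\ell j})\rangle,
$$

and

$$
g_E=\Lambda\Big(\frac{\|w\|^2}2-U(w,\zeta)\Big)+\sum_{\ell,j}\langle\xi_{\ell j},\,u_{\ell j}+\mu j\,\xi_{\ell j}\rangle+s_1H_1+s_2H_2. \tag{5}
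$$

Since $V=\zeta$ for $|\zeta|\ge3$, we have

$$
\|\xi_\ell\|\le1\ \Rightarrow\ s_\ell=1,\qquad\quad s_\ell>0\ \Rightarrow\ \|\xi_\ell\|^2<8. \tag{6}
$$

To form the list, take $w$ and the first $2m$ coordinates of each $u_{\ell j}$. For each of these vectors, record the index of a nearest $\bar a_i$. Also include the vertex $0$. The list has at most $4J+4$ entries.

*Step 2: small gradients.* Let $E=E_P$ and suppose $\|\nabla g_E\|\le c_1/2$. We show that the list contains $i_P$. We may assume $i_P\ne0$.

If $s_\ell=0$, then $\nabla_{u_\ell}g_E=\xi_\ell$. This gives $\|\xi_\ell\|\le1$, contrary to (6). So both switches are positive. By (6) and Cauchy–Schwarz,

$$
\|\xi_\ell\|<3,\qquad |H_\ell|\le C\sqrt J,
$$

where $C$ does not depend on $J$.

Suppose that $s_\ell=1$ for some $\ell$. Differentiating (5) gives

$$
\nabla_{\xi_{\ell j}}g_E=G(u_{\ell j})+2(\mu j+\Delta_\ell)\,\xi_{\ell j},
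\qquad
\Delta_\ell=-\Lambda\,\partial_{\zeta_\ell}U+\sum_{\ell'}H_{\ell'}\,\partial_{\zeta_\ell}s_{\ell'} .
$$

The scalar $\Delta_\ell$ is the same for every $j$. For large $J$ it satisfies

$$
|\Delta_\ell|\le C(J^{3/4}+J^{1/2})\le\mu J.
$$

Some copy therefore has $|\mu j+\Delta_\ell|\le\mu/2$. For that copy, $\|G(u_{\ell j})\|\le c_1/2+3\mu=c_1$. By Lemma 3, it puts $i_P$ on the list.

Otherwise $0<s_1,s_2<1$. Then $|V_1|,|V_2|<c_1/2$, so $|V|<c_1$. Also,

$$
\nabla_wg_E=\Lambda(w-\nabla_wU)+\sum_\ell H_\ell\nabla_ws_\ell .
$$

Using (3), we obtain

$$
\|w-\nabla_wU\|\le c_1+CJ^{-1/4}\|\nabla_wU\| .
$$

For large $J$ this gives (4), and $w$ puts $i_P$ on the list. Fix an absolute constant $J$ that meets both requirements.

*Step 3: the two players.* Put $u'_{\ell j}=u_{\ell j}+\mu j\,\xi_{\ell j}$, and change variables to

$$
x=\Big(\sqrt\Lambda\,w,\ \frac{u'+\xi}{\sqrt2}\Big),\qquad y=\frac{u'-\xi}{\sqrt2}.
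$$

This linear map and its inverse have norms bounded by absolute constants. Each player has at most $rm$ coordinates, where $r=16J+10$. In the new variables,

$$
g_E(x,y)=\tfrac12\|x\|^2-\tfrac12\|y\|^2+b_E(x,y),\qquad b_E=-\Lambda U+s_1H_1+s_2H_2 .
$$

Unused coordinates are included in the quadratic terms only.

The term $s_\ell H_\ell$ vanishes unless $\xi_\ell$ is bounded. The maps $U$ and $V-\zeta$ vanish unless both $\xi_1$ and $\xi_2$ are bounded. The chain rule therefore gives $\|\nabla b_E\|\le C_1$ and $\|\nabla^2b_E\|\le C_1$ everywhere, for an absolute constant $C_1$.

Let $R=2C_1$ and $A=2+C_1$, and define

$$
F_E(\theta)=\frac{g_E(R\theta)}{AR^2}.
$$

This function is regular. Let $\mathcal L(\theta)$ be the list of the point $R\theta$. Property 1 follows from Step 2 for a small enough constant $c_2$.

Formula (5) evaluates $U$ and $V$ near $4J+3$ points. Let $K(\theta,E)$ contain the edges whose terms have one of these points in their closed support. By Lemma 2 there are at most $8J+6\le r$ such edges, which proves property 2.

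Finally, any convex combination $F$ has $A\nabla_xF=x+v$ with $\|v\|\le1/2$. If $\|x\|\ge1/2$, then $\langle\nabla_xF,x\rangle\ge0$. If $\|x\|<1/2$, then $\langle\nabla_xF,x\rangle\ge-\frac12\|\nabla_xF\|$. In both cases the first player's part of the gap satisfies

$$
\langle\nabla_xF,x\rangle+\|\nabla_xF\|\ge\tfrac12\|\nabla_xF\|.
$$

The same argument applies to $y$ and $-\nabla_yF$. This proves property 3. ∎

Lemmas 1 and 4 together give the main lower bound.

**Theorem 1.** *There are absolute constants $c,\alpha_0,k_0>0$ such that the following holds for $k\ge k_0$, $0<\alpha\le\alpha_0$ and $\sigma\ge\alpha$. There is a loss on a finite sample space for which every learner with*

$$
n\le c\,k\,\sigma^2/\alpha^2
$$

*examples has, under some $\sigma$-admissible distribution,*

$$
\Pr[\operatorname{gap}_F(\hat\theta)\le\alpha]\le e^{-ck}\le\tfrac12 .
$$

*If $\sigma\le1$, the instance is also mean-square smooth: $\mathbb E\|\nabla f(\theta;z)-\nabla f(\theta';z)\|^2\le\|\theta-\theta'\|^2$.*

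*For $n\le ck/\alpha$, the same probability bound holds for a loss such that every $f(\cdot\,;z)$ is regular.*

**Proof.** Apply Lemma 4 with $m=\lfloor k/r\rfloor$, and set

$$
\alpha_0=\frac{c_2}4,\qquad \eta=\frac{\alpha_0^2}{4r},\qquad \lambda=\frac\alpha{\alpha_0},\qquad \tau=\min\Big\{1,\frac{\lambda^2}{\sigma^2}\Big\}.
$$

Define $f(\cdot\,;\bot)=0$ and $f(\cdot\,;Z)=(\lambda/\tau)F_Z$. Under $\mathcal D_{E_P}$ the population objective is $F=\lambda\bar F$, where $\bar F$ is the mean of $F_Z$ over non-blank examples. It is regular because $\lambda\le1$.

By property 2, at each fixed $\theta$ a non-blank example satisfies

$$
\Pr[\nabla F_Z(\theta)\ne\nabla F_{E_P}(\theta)]\le r\eta. \tag{7}
$$

If $\tau=1$, the gradient variance is therefore at most $4r\eta\lambda^2=\alpha^2\le\sigma^2$. If $\tau<1$, it is at most $\lambda^2/\tau=\sigma^2$. So the distribution is admissible. The mean squared Lipschitz constant of $\nabla f$ is at most $\lambda^2/\tau=\max\{\lambda^2,\sigma^2\}$, which proves the smoothness claim.

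Suppose $\operatorname{gap}_F(\theta)\le\alpha$. Then $\operatorname{gap}_{\bar F}(\theta)\le\alpha_0$, and property 3 gives $\|\nabla\bar F(\theta)\|\le2\alpha_0$. By (7),

$$
\|\nabla F_{E_P}(\theta)\|\le2\alpha_0+2r\eta\le c_2 .
$$

Property 1 now gives $i_P\in\mathcal L(\theta)$.

For a uniformly random $P$, Lemma 1 bounds the learner's success probability by $r2^{-m}e^{n\tau/\eta}$. Since $n\tau\le ck/\alpha_0^2$, this is at most $e^{-ck}\le1/2$ when $c$ is small and $k_0$ is large. Some fixed $P$ then satisfies the same bound.

For the last statement, take $\tau=\lambda$. Every loss is then regular, and $n\tau\le ck/\alpha_0$. ∎

### 2.5 Upper Bounds

We use the median-of-means method of Nemirovski and Yudin (1983) in the following form. Suppose a random vector has total variance at most $\sigma^2$, and let $\beta\le\sigma$. Then $C(\sigma^2/\beta^2)\log(2/\delta)$ independent copies suffice to estimate its mean within $\beta$, with probability $1-\delta$.

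To see this, form groups whose means are within $\beta/3$ of the true mean with probability at least $3/4$. Output a group mean that is within $2\beta/3$ of more than half of the group means. Hoeffding's inequality gives the guarantee.

**Theorem 2.** *For $0<\alpha\le\min\{1,\sigma\}$,*

$$
n^*\le C\,\frac{\sigma^2}{\alpha^2}\,\min\Big\{d\log\frac2\alpha,\ \frac k{\alpha^4}\Big\}.
$$

The first bound is the standard covering argument. The second uses a discrete version of the deformation argument behind the saddle point theorem (Rabinowitz 1986).

**Proof of the first bound.** Let $\beta=\alpha/10$, and take a $\beta$-net of $\Theta$ of size $(C/\beta)^d$. By a union bound, the stated sample size suffices to estimate the gradient within $\beta$ at every net point, with probability $3/4$. Output the point with the least estimated gap. Some net point has true gap at most $4\beta$, so by (1) the output has gap at most $10\beta$. ∎

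**Proof of the second bound.** Exchanging the players and negating $F$ preserves the gap. We may therefore assume $d_y=k$.

*Step 1: an envelope.* For regular $F$ and $(x,v)\in\mathcal X\times\mathbb R^k$, define

$$
\Psi_F(x,v)=\max_{y\in\mathcal Y}\{F(x,y)-\|y-v\|^2\}.
$$

The objective is $1$-strongly concave in $y$, so it has a unique maximizer $y_F(x,v)$. Comparing optimality conditions gives, for regular $F$ and $F'$,

$$
\|y_F(x,v)-y_{F'}(x',v')\|\le\sup_y\|\nabla F(x,y)-\nabla F'(x',y)\|+2\|v-v'\| .
$$

By the envelope theorem, $\nabla\Psi_F=\big(\nabla_xF(x,y_F),\,2(y_F-v)\big)$. It follows that $\nabla\Psi_F$ is $8$-Lipschitz and that

$$
\|\nabla\Psi_F(x,v)-\nabla\Psi_{F'}(x,v)\|\le3\sup_y\|\nabla F(x,y)-\nabla F'(x,y)\|. \tag{8}
$$

Let $\Pi$ be the projection onto $\mathcal X\times\mathbb R^k$. The map

$$
Q_F(x,v)=\Pi\big((x,v)-\tfrac1{16}\nabla\Psi_F(x,v)\big)
$$

takes a descent step in both variables and is $2$-Lipschitz.

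*Step 2: estimation.* Let $\beta=\alpha/128$ and $T=\lceil\beta^{-2}\rceil$. Fix a countable family of regular functions that is dense among them in the $C^1$ norm. Start from the map $\Gamma_0(v)=(0,v)$ on $\mathcal Y$. In each round $t=0,\dots,T-1$, do the following.

1. Let $A_t$ be the projection of $\Gamma_t(\mathcal Y)$ onto $\mathcal X$. Choose a $\beta$-net of $A_t\times\mathcal Y$.
2. With fresh examples, estimate $\nabla F$ within $\beta$ on the whole net, with failure probability at most $1/(4T)$.
3. Let $F_t$ be the first function in the dense family whose gradient is within $2\beta$ of all these estimates. If there is none, let $F_t=0$.
4. Set $\Gamma_{t+1}=Q_{F_t}\circ\Gamma_t$.

The map $\Gamma_t$ is $2^t$-Lipschitz, so the net can be chosen with at most $(C2^t/\beta)^{2k}$ points. Each round uses at most $CkT\sigma^2/\beta^2$ examples. The total is $O(k\sigma^2/\alpha^6)$.

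With probability at least $3/4$, all estimates succeed. We work on this event. Step 3 of each round then finds a function, and since both gradients are $1$-Lipschitz,

$$
\|\nabla F_t-\nabla F\|\le5\beta\quad\text{on }A_t\times\mathcal Y. \tag{9}
$$

*Step 3: choosing a trajectory.* For $v_0\in\mathcal Y$, write $(x_t,v_t)=\Gamma_t(v_0)$ and $y_t=y_{F_t}(x_t,v_t)$. The update gives $v_t=\frac89v_{t+1}+\frac19y_t$. Hence

$$
v_0=\Big(\frac89\Big)^Tv_T+\sum_{t<T}\frac19\Big(\frac89\Big)^ty_t .
$$

The last sum is a continuous function of $v_0$ with values in $\mathcal Y$. By Brouwer's theorem it has a fixed point, and that fixed point satisfies $v_T=0$.

The learner knows every $F_t$, so it can select this trajectory. Let $\delta_t=(x_{t+1}-x_t,\,v_{t+1}-v_t)$. The learner outputs $(x_t,y_t)$ for a round that minimizes $\|\delta_t\|$.

*Step 4: accuracy.* The projection step gives $\langle\nabla\Psi_{F_t}(x_t,v_t),\delta_t\rangle\le-16\|\delta_t\|^2$. By (8), (9) and smoothness,

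$$
\Psi_F(x_{t+1},v_{t+1})-\Psi_F(x_t,v_t)\le-12\|\delta_t\|^2+15\beta\|\delta_t\|\le-8\|\delta_t\|^2+15\beta^2 .
$$

We have $\Psi_F(x_0,v_0)\le\max_\Theta F$ and $\Psi_F(x_T,0)\ge F(x_T,0)$. The total decrease is therefore at most $3$. Summing over rounds shows that the selected round has

$$
\|\delta_t\|^2\le\frac3{8T}+\frac{15}8\beta^2\le3\beta^2 .
$$

For $y'\in\mathcal Y$, optimality of $y_t$ gives

$$
\langle\nabla_yF_t(x_t,y_t),y'-y_t\rangle\le4\|y_t-v_t\|\le32\|\delta_t\|.
$$

For $x'\in\mathcal X$, optimality of the projection gives

$$
\langle\nabla_xF_t(x_t,y_t),x_{t+1}-x'\rangle\le32\|\delta_t\|.
$$

Replacing $x_{t+1}$ by $x_t$ costs at most another $\|\delta_t\|$. By (1) and (9),

$$
\operatorname{gap}_F(x_t,y_t)\le65\sqrt3\,\beta+15\beta\le\alpha. \qquad ∎
$$

### 2.6 Differentially Private Equilibria

An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-differentially private* if

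$$
\Pr[\mathcal A(S)\in O]\le e^\varepsilon\Pr[\mathcal A(S')\in O]+\delta
$$

for every event $O$ and all datasets $S,S'$ that differ in one example. Here the goal is a small gap for the empirical objective $\widehat F_S=\frac1n\sum_if(\cdot\,;z_i)$. Without privacy, the gap can be made zero.

**Theorem 3.** *Consider losses for which every $f(\cdot\,;z)$ is regular, and let $0<\varepsilon\le1$.*

1. *For each such loss, some $(\varepsilon,0)$-private algorithm has expected empirical gap at most $C\frac d{n\varepsilon}\log\big(2+\frac{n\varepsilon}d\big)$ on every dataset.*
2. *If $k$ exceeds an absolute constant and $\delta\le c\varepsilon$, there is such a loss for which every $(\varepsilon,\delta)$-private algorithm has expected empirical gap at least $c\min\{1,k/(n\varepsilon)\}$ on some dataset.*

**Proof.** For part 1, we use the exponential mechanism (McSherry and Talwar 2007). Given $M$ candidates and a score of sensitivity $s$, it is $(\varepsilon,0)$-private, and its expected score is within $2s(1+\log M)/\varepsilon$ of the minimum. By (1), the empirical gap has sensitivity at most $6/n$. Apply the mechanism to a $\beta$-net of $\Theta$ with $\beta=\min\{1,d/(n\varepsilon)\}$.

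For part 2, keep $m$, $\alpha_0$ and $\eta$ from the proof of Theorem 1. Take $\tau=1$, $f(\cdot\,;Z)=F_Z$ and $f(\cdot\,;\bot)=0$. By Lemma 1 and property 1, there is an integer $n_0\ge ck$ such that every learner with at most $n_0$ examples satisfies

$$
\mathbb E\|\nabla F_{E_P}(\hat\theta)\|\ge c_2/2=2\alpha_0 \tag{10}
$$

when $P$ is uniformly random.

We use the usual replication and padding reduction (Bassily, Smith, and Thakurta 2014). Put

$$
g=\min\{n,\lfloor1/\varepsilon\rfloor\},\qquad n_1=\min\{n_0,\lfloor n/g\rfloor\}.
$$

Draw $Z_1,\dots,Z_{n_1}$ from $\mathcal D_{E_P}$. Form $S$ by repeating each $g$ times and filling the remaining positions with $\bot$. Let $\hat\theta=\mathcal A(S)$. Applying the privacy inequality $g$ times shows that $\hat\theta$ is $(1,e\delta/\varepsilon)$-private as a function of the $Z_i$.

If $Z_i$ is replaced by $\bot$, the output is independent of $Z_i$ given $P$. Consequently,

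$$
\Pr[K(\hat\theta,E_P)\not\subseteq Z_i]\le e\,r\eta+e\delta/\varepsilon .
$$

Let $\widetilde F=\frac1{n_1}\sum_iF_{Z_i}$. For $\delta\le\alpha_0\varepsilon/11$, property 2 gives

$$
\mathbb E\|\nabla\widetilde F(\hat\theta)-\nabla F_{E_P}(\hat\theta)\|\le2e(r\eta+\delta/\varepsilon)\le\alpha_0 .
$$

With (10) and property 3, this yields $\mathbb E\operatorname{gap}_{\widetilde F}(\hat\theta)\ge\alpha_0/2$. Finally,

$$
\widehat F_S=\frac{n_1g}n\,\widetilde F,\qquad \frac{n_1g}n\ge\frac12\min\Big\{1,\frac{n_0}{n\varepsilon}\Big\}.
$$

The claimed bound holds on average over $S$, and hence for some $S$. ∎

### 2.7 Discussion of the Results

**The smaller dimension is necessary and sufficient.** For fixed $\alpha\le\alpha_0$ and fixed $\sigma\ge\alpha$, Theorems 1 and 2 give $n^*=\Theta(k)$, however large the other player is. When the two dimensions are comparable, they give $n^*=\widetilde\Theta(d\sigma^2/\alpha^2)$, with only a factor $\log(1/\alpha)$ between the bounds.

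**The upper bound relies on the game being zero-sum.** Consider an unconstrained game in which one player controls $(w,\zeta')$ and the other controls $\zeta\in\mathbb R^2$. Give them the respective losses

$$
\tfrac12\|w\|^2-U(w,\zeta)+\tfrac12|\zeta'-\zeta|^2,\qquad \tfrac12|\zeta-\zeta'+V(w,\zeta')|^2 .
$$

If each player's own gradient is below a small constant, then $\|G(w,\zeta)\|\le c_1$. At any point, these gradients depend on at most four edges, and only through bounded terms. Lemmas 1 and 3 then give an $\Omega(m)$ sample bound as in Theorem 1, although one player has dimension two.

**Some dependence on the accuracy remains open.** When $k\ll d$, our bounds scale as $\alpha^{-2}$ and $\alpha^{-6}$. When every individual loss is regular and the dimensions are comparable, they scale as $d/\alpha$ and $\widetilde O(d/\alpha^2)$. The constants are not optimized, and the algorithms make no claim to computational efficiency.

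### 2.8 Comparison with Previous Work

Two directions are closest to ours. The first concerns the computational hardness of min-max optimization. Daskalakis, Skoulakis, and Zampetakis (2021) proved hardness under constraints that couple the players. Bernasconi and Castiglioni (2026) treated product constraints, and Bernasconi et al. (2026) obtained exponential query lower bounds.

The squared-norm readout and the grid of quadratic weights in Lemma 4 are ideas of Bernasconi and Castiglioni. A computational reduction can afford polynomial losses in dimension and accuracy, but such losses would erase a linear sample bound. Because our field has only two non-gradient coordinates, our reduction loses only constants. The source of hardness also differs: our learner may evaluate every sampled loss everywhere.

The second direction concerns dimension-dependent overfitting. Feldman (2016) showed that an empirical risk minimizer can need linearly many examples in the dimension, even for convex losses. Lemma 1 uses the same phenomenon, namely that a small sample misses some of exponentially many candidates. In the convex setting, stochastic gradient descent avoids the problem. Theorem 1 applies to every learner.

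## 3 Related Work

**Stationary points in minimization.** Foster et al. (2019) separate sample complexity from oracle complexity and characterize both, up to logarithms, for convex problems. Arjevani et al. (2023) prove tight oracle bounds for nonconvex minimization. Foster, Sekhari, and Sridharan (2018) study uniform convergence of gradients. Cheng et al. (2026) also allow full access to the sampled losses, with global minimization as the goal.

**Generalization in min-max learning.** Farnia and Ozdaglar (2021) and Lei et al. (2021) analyze the stability of gradient methods. Zhang et al. (2024) prove gradient generalization bounds for nonconvex-concave and nonconvex-strongly-concave problems. Diakonikolas, Daskalakis, and Jordan (2021) obtain dimension-free stochastic guarantees under a weak Minty condition. Theorem 1 shows that such guarantees require some structure beyond smoothness.

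**Private optimization.** Under approximate privacy, the privacy cost depends on $\sqrt d/(n\varepsilon)$ for convex minimization (Bassily, Smith, and Thakurta 2014), for nonconvex stationarity (Arora et al. 2023), and for convex-concave problems (Bassily, Guzmán, and Menart 2023). Theorem 3 separates general smooth min-max problems from all three.

## 4 Conclusion

Learning a first-order equilibrium of a smooth zero-sum game requires a number of examples linear in the smaller player's dimension, and at fixed accuracy this many suffice. For players of comparable size, covering the parameter space is optimal up to a logarithm, both for learning under bounded variance and for private empirical optimization. The exact dependence on accuracy for very unequal players, and for individually regular losses, remains open.
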